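# What Coverage Can Certify: A Sharp $4d$-th Power Law for Ancillary Leakage in Covariance-Based Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian reconstruction of a measurement can have nearly correct coverage and still accept different experiments from the exact likelihood. We determine how far the two properties can separate. Consider $d$ parameters, a Gaussian informative statistic, and a reconstruction whose displacement and covariance depend arbitrarily on an ancillary. Let $\Delta_{\rm cond}$ be its ancillary-conditioned coverage error, maximized over confidence levels, and let $D_{\rm ord}$ be the fraction of experiments whose confidence decision changes. We prove
$$D_{\rm ord}\le C\,\Delta_{\rm cond}^{1/(4d)},$$
with $C$ independent of $d$. The bound is attained up to a constant factor for every $d$ and every size of the coverage error.

The extremal covariances come from a Gauss–Radau quadrature rule and can conceal any small bias in the central value. Detecting a discrepancy $D$ from coverage takes $D^{-8d}$ pseudo-experiments, up to a factor exponential in $d$. Near the exact model, any $2d$ confidence levels certify the ordering, and no $2d-1$ levels do. The same exponent holds in regular non-Gaussian models and nonlinear representations, up to an additive term $\lambda^{1/3}$, where $\lambda$ is the relative uncertainty.

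## 1. Introduction

When a likelihood is replaced by central values and a covariance matrix, the replacement is usually validated with pseudo-experiments. One generates data at a known parameter value, evaluates the approximate likelihood-ratio statistic there, and compares its distribution with $\chi^2_d$. Agreement is read as evidence that the approximation leads to the same conclusions as the full model.

Dorigo [1] showed that this reading can fail. In the model behind Peelle's Pertinent Puzzle (PPP) [2], a data-dependent covariance lets an ancillary goodness-of-fit statistic move the acceptance region of the likelihood-ratio construction [3]. He measured the effect by $D_{\rm ord}$, the probability that two equally calibrated constructions decide differently. For relative uncertainty $\lambda$, he found $D_{\rm ord}$ of order $\lambda$ and coverage defects of order $\lambda^2$. At special points even the $\lambda^2$ term cancels.

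That analysis treats one parameter, one confidence level, and particular prescriptions. It leaves open whether a more thorough coverage study could certify the ordering, and at what cost. We answer this question.

**Why the question has an answer.** For an arbitrary statistic, coverage says nothing about ordering, because a monotone transformation can make any continuous statistic exactly $\chi^2$. Unconditional coverage is also uninformative for Gaussian reconstructions: one may add ancillary Gaussian noise to the central value and enlarge the covariance to match. Once the ancillary is fixed, however, the law of a Gaussian reconstruction's statistic depends on only $2d$ numbers. The classical $\chi^2$ criterion for quadratic forms then shows that exact coverage at all levels forces the exact ordering. What matters in practice is the stability of this implication.

The insufficiency of averaged coverage tests is well known in simulation-based inference [4–6], and conditional tests have been proposed in response [7]. Götze, Naumov, Spokoiny and Ulyanov [8] bound the change in Gaussian ball probabilities by the change in mean and covariance. We need the reverse inequality. Christoph, Prohorov and Ulyanov [9] study stability for a different inverse problem, in which the quadratic form is known and the law of its arguments is not.

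Exponents that grow with the number of components also occur in mixture estimation [10, 11], and we borrow from that subject the use of quadrature to match moments. The Laguerre expansion we use is classical [12]. To our knowledge, the law proved here is new.

**Main findings and consequences.**

(i) Among reconstructions with conditional coverage error at most $\eta$, the largest ordering discrepancy is of order $\eta^{1/(4d)}$, with constants independent of $d$ (Theorem 1).

(ii) A bias of root-mean-square size $\bar\delta$ standard deviations per parameter can be concealed by the covariance, leaving a coverage error of at most $(7\bar\delta)^{4d}$ (Corollary 6). In a two-parameter example, about 15% of decisions change while every coverage probability is correct to $3\times10^{-5}$.

(iii) We find the number of pseudo-experiments and of confidence levels needed for certification (Corollary 7 and Theorem 8). We also find the sharp power of $D_{\rm ord}$ that must appear as the bias of a relevant subset in Buehler's sense (Corollary 9).

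(iv) In every regular model, the exponent $4d$ holds and is sharp for discrepancies larger than a constant times $\lambda^{1/3}$ (Theorem 10). This includes the PPP construction.

**Plan of the paper.** Section 2 sets up the model and states the law. Sections 3 and 4 prove its two halves. Section 5 asks what a finite coverage study can see, and Section 6 treats curved models. Section 7 draws practical consequences. The longer calculations are in the appendices.

## 2. The measurement model and its two kinds of error

Let the data consist of an informative statistic and an independent ancillary,
$$m\sim\mathcal N(\theta,\Sigma(\theta)),\qquad \theta\in\mathbb R^d,\qquad U\ \text{with a law free of }\theta .$$
The reference statistic is
$$q_E=(m-\theta)^{\mathsf T}\Sigma(\theta)^{-1}(m-\theta).$$
For constant $\Sigma$ this is the exact likelihood-ratio statistic. In the model of [1], $m$ is the weighted mean, $U$ is the residual vector, and $q_E$ is the likelihood ratio with the normalization profiled. The marginal likelihood of [1] is treated in Section 6.

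A *reconstruction* reports a central value $m+\delta$ and a positive definite covariance $V$. Both $\delta$ and $V$ may be arbitrary measurable functions of $U$ and of the tested value $\theta$. Its statistic is
$$q_A=(m+\delta-\theta)^{\mathsf T}V^{-1}(m+\delta-\theta).$$

Fix $\theta$ and $U$. Then $q_E=|Z|^2$ and $q_A=|BZ+a|^2$, where $Z\sim\mathcal N(0,I)$, $B=V^{-1/2}\Sigma^{1/2}$ and $a=V^{-1/2}\delta$. After the rotations in a singular value decomposition of $B$,
$$q_E=\sum_{i=1}^d Z_i^2,\qquad q_A=\sum_{i=1}^d(\sqrt{w_i}\,Z_i+a_i)^2 . \tag{1}$$
We write
$$s_i=1-w_i<1,\qquad b_i=a_i^2\ge0 .$$
The reconstruction is exact when $s=b=0$. Every pair $(s,b)$ in these ranges is realized by some $(\delta,V)$.

Let $F_d$ be the $\chi^2_d$ distribution function. Fix a level $\gamma\in(0,1)$ and put $c_\gamma=F_d^{-1}(\gamma)$. The conditional errors in coverage and in ordering are
$$\mathcal E(c)=\mathbb P_\theta(q_A\le c\mid U)-F_d(c),\qquad \Delta=\sup_c|\mathcal E(c)|,$$
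$$D=\mathbb P_\theta\big(\{q_A\le c_\gamma\}\,\triangle\,\{q_E\le c_\gamma\}\mid U\big).$$
Put $\Delta_{\rm cond}=\mathbb E\Delta$. Following [1], $D_{\rm ord}$ is the unconditional probability of the symmetric difference when each acceptance region is calibrated to probability $\gamma$. Calibration replaces $\{q_A\le c_\gamma\}$ by a nested set whose probability differs by $|\mathbb E\,\mathcal E(c_\gamma)|$. Hence
$$|D_{\rm ord}-\mathbb ED|\le\Delta_{\rm cond}. \tag{2}$$

**Theorem 1.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that the following hold for every $d\ge1$.*

*(a) For every reconstruction and every $\theta$, we have $D\le C_\gamma\Delta^{1/(4d)}$ at each value of $U$, and*
$$\boxed{D_{\rm ord}\le C_\gamma\,\Delta_{\rm cond}^{1/(4d)}.}$$

*(b) For every $\eta\in(0,1]$ there is a reconstruction such that, for all $\theta$ and $U$,*
$$\boxed{\Delta\le\eta,\qquad D_{\rm ord}\ge C_\gamma^{-1}\,\eta^{1/(4d)}.}$$

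## 3. Why conditional coverage controls the ordering

All coverage probabilities are encoded in one rational function. For $\operatorname{Re}u>0$, put $z=1+1/u$. Gaussian integration in (1) gives
$$R:=\frac{\mathbb E e^{-uq_A/2}}{(1+u)^{-d/2}}=\prod_{i=1}^d\Big(1-\frac{s_i}{z}\Big)^{-1/2}\exp\Big(-\frac{b_i}{2(z-s_i)}\Big). \tag{3}$$
Twice the logarithmic derivative of $R$ is
$$f(z)=\frac dz-\sum_{i=1}^d\frac1{z-s_i}+\sum_{i=1}^d\frac{b_i}{(z-s_i)^2}. \tag{4}$$
The residues of $f$ are integers, whatever the size of the biases. If $f$ is small on a circle around the origin, the enclosed residues must cancel, so the circle must contain every $s_i$. The next proof makes this quantitative.

**Proposition 2.** *If $0<\varepsilon\le\frac12$ and $\Delta\le(\varepsilon/1000)^{2d}$, then*
$$\max_i|s_i|\le\varepsilon,\qquad \Big|\sum_i(b_i-s_i)\Big|\le\varepsilon,\qquad \sum_i b_i\le2d\varepsilon. \tag{5}$$

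*Proof.* **Step 1: $f$ is small away from the origin.** Integration by parts gives
$$\big|\mathbb Ee^{-uq_A/2}-(1+u)^{-d/2}\big|\le\Delta\,|u|/\operatorname{Re}u .$$
On the disc $|z-4|\le2$ we have $|u|/\operatorname{Re}u\le3/2$ and $|1+u|\le2$. There, $|R-1|\le\frac32\,2^{d/2}\Delta\le\frac12$. Cauchy's estimate gives
$$|f(z)|\le6\cdot2^{d/2}\Delta\le9^d\Delta\qquad\text{on }|z-4|=1 .$$

**Step 2: extrapolation to the origin.** Put $\sigma_i=\max(1,|s_i|)$ and
$$P(z)=zf(z)\prod_i\Big(\frac{z-s_i}{\sigma_i}\Big)^2 .$$
Since $f=O(z^{-2})$ at infinity, $P$ is a polynomial of degree at most $2d-1$. On $|z-4|=1$ we have $|z|\le5$ and $|z-s_i|/\sigma_i\le6$, so $|P|\le5\cdot18^{2d}\Delta$. Apply the maximum principle to $P(z)/(z-4)^{2d-1}$ outside that circle. This gives
$$|P(z)|\le90^{2d}\Delta\qquad\text{for }|z|\le1 .$$

**Step 3: a circle that avoids the poles.** The mean of $\log|t-x|$ over an interval of length $L$ is at least $\log(L/2e)$, for every real $x$. Therefore the mean of $\log\big(\big|t-|s_i|\big|/\sigma_i\big)$ over $t\in[\varepsilon/2,\varepsilon]$ is at least $\log(\varepsilon/4e)$. When $|s_i|>1$, this holds because the ratio is at least $\frac12$. Thus some $t\in[\varepsilon/2,\varepsilon]$ satisfies
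$$\prod_i\frac{\big|t-|s_i|\big|}{\sigma_i}\ge\Big(\frac{\varepsilon}{4e}\Big)^d .$$
On the circle $|z|=t$ it follows that
$$|zf(z)|\le(360e/\varepsilon)^{2d}\Delta<1 . \tag{6}$$

**Step 4: residues.** By (4), $\frac1{2\pi i}\oint_{|z|=t} f\,dz$ is the number of indices with $|s_i|>t$. By (6) this number is less than one, so every $s_i$ lies inside the circle. Then
$$\frac1{2\pi i}\oint_{|z|=t} zf\,dz=\sum_i(b_i-s_i),$$
which has modulus at most $t$ by (6). The last bound in (5) follows from the first two. ∎

The second ingredient converts parameter errors into changed decisions. It is proved in Appendix A.

**Lemma 3.** *There are $\varepsilon_0>0$ and $C$, depending only on $\gamma$, such that (5) with $\varepsilon\le\varepsilon_0$ implies*
$$C^{-1}\,|a|/\sqrt d\le D\le C\sqrt\varepsilon .$$

*Proof of Theorem 1(a).* We may assume $\varepsilon_0\le\frac12$. Put $\varepsilon=1000\,\Delta^{1/(2d)}$, or let $\varepsilon\downarrow0$ if $\Delta=0$. If $\varepsilon\le\varepsilon_0$, Proposition 2 and Lemma 3 give $D\le C\sqrt\varepsilon$. Otherwise $D\le1\le\sqrt{\varepsilon/\varepsilon_0}$. Average over $U$, and apply Jensen's inequality and (2). ∎

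## 4. Hiding a bias to order $4d$

### 4.1 Coverage as a moment problem

Put $y=1/z=u/(1+u)$ and expand (3):
$$R=\sum_{k\ge0}A_ky^k,\qquad 2\log R=\sum_{k\ge1}\frac{M_k}{k}y^k,\qquad M_k=\sum_i\big(s_i^k-k\,b_is_i^{k-1}\big). \tag{7}$$
Both $A_k$ and $M_k$ are homogeneous polynomials of degree $k$ in $(s,b)$.

Let $g$ be the density of $q_E/2$. Let $\ell_k=k!\,L_k^{(d/2-1)}/(d/2)_k$, where $L_k^{(\cdot)}$ is a Laguerre polynomial and $(\cdot)_k$ is a rising factorial. We use the following standard facts [12, 13]. The $\ell_k$ are orthogonal with respect to $g$, and
$$\int_0^\infty e^{-ux}\ell_k g\,dx=y^k(1+u)^{-d/2},\qquad \int_0^\infty\ell_k^2g\,dx=\frac{k!}{(d/2)_k}\le2^k . \tag{8}$$
For $k\ge1$, the function
$$\Psi_k(c)=\int_0^{c/2}\ell_kg\,dx$$
is $c^{d/2}e^{-c/2}$ times a polynomial of degree exactly $k-1$. By (8), $|\Psi_k|\le2^{k/2}$.

Let $J$ be the $\chi^2$-divergence of the conditional law of $q_A$ from that of $q_E$. Then $\Delta\le\frac12\sqrt J$.

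**Lemma 4.** *If $\max_i|s_i|\le\varepsilon\le\frac14$ and $\sum_ib_i\le d\varepsilon$, then*
$$|A_k|\le3^d(2\varepsilon)^k,\qquad \mathcal E(c)=\sum_{k\ge1}A_k\Psi_k(c),\qquad J=\sum_{k\ge1}A_k^2\frac{k!}{(d/2)_k}.$$

*Proof.* On $|y|=1/(2\varepsilon)$ we have $|1-s_iy|\ge\frac12$, so $|R|\le(2e)^{d/2}\le3^d$. Cauchy's estimate bounds $A_k$. By (8), the series $\sum A_k\ell_k$ converges in $L^2(g)$, and its product with $g$ has the same Laplace transform as $q_A/2$. That product is therefore the density of $q_A/2$, and both formulas follow. ∎

To hide a bias we must make as many $M_k$ vanish as possible, with every $b_i$ nonnegative.

### 4.2 The extremal covariance

**Proposition 5.** *For every $d$ there are $0<s_1^*<\dots<s_d^*=1$ and $b_i^*>0$ such that*
$$M_1=\dots=M_{2d-1}=0,\qquad \frac d8\le\sum_ib_i^*=\sum_is_i^*\le d .$$
*For $0<\varepsilon\le\frac14$, the reconstruction $(s,b)=\varepsilon(s^*,b^*)$ satisfies*
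$$\boxed{\Delta\le\sqrt J\le(6\varepsilon)^{2d}.} \tag{9}$$

*Proof.* For $0\le s_1\le\dots\le s_{d-1}\le s_d=1$, define
$$N_s(t)=\#\{i:s_i>t\},\qquad 0\le t<1 .$$
This weight is at least one. Let $\Omega$ be the monic orthogonal polynomial of degree $d-1$ for the weight $(1-t)N_s(t)$ on $[0,1]$. Its zeros are simple, lie in $(0,1)$, and depend continuously on $s$, because the moments of the weight do.

By Brouwer's theorem there is a point $s^*$ at which these zeros are $s_1^*,\dots,s_{d-1}^*$. For $d=1$, simply take $\Omega=1$.

The points $s_1^*,\dots,s_d^*$ are then the nodes of the Gauss–Radau rule for $N_{s^*}$. This rule has positive weights $b_i^*$ and is exact for polynomials of degree at most $2d-2$ [14]. Hence every polynomial $p$ of degree at most $2d-1$ satisfies
$$\sum_ib_i^*p'(s_i^*)=\int_0^1p'N_{s^*}\,dt=\sum_i\big(p(s_i^*)-p(0)\big). \tag{10}$$
Taking $p=t^k$ gives $M_k=0$ for $k<2d$. The case $k=1$ gives $\sum b_i^*=\sum s_i^*$.

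Now take $p=(t-1)\Omega^2$ in (10), and apply the quadrature rule to $\Omega^2$. This gives
$$d\,\Omega(0)^2=b_d^*\,\Omega(1)^2=\int_0^1\Omega^2N_{s^*}\,dt\ge\frac1{2d-1}\binom{2d-2}{d-1}^{-2}\ge\frac{16^{1-d}}{2d-1}.$$
The first inequality uses the minimal $L^2$ norm of the monic Legendre polynomial on $[0,1]$. Thus $\prod_i(s_i^*)^2=\Omega(0)^2\ge64^{-d}$. The arithmetic–geometric mean inequality gives $\sum s_i^*\ge d/8$.

For the scaled parameters, $A_1=\dots=A_{2d-1}=0$. Lemma 4 therefore yields
$$J\le9^d\sum_{k\ge2d}(8\varepsilon^2)^k\le2\cdot576^d\varepsilon^{4d}\le(6\varepsilon)^{4d}.\qquad∎$$

*Proof of Theorem 1(b).* Use Proposition 5 with $\varepsilon=\varepsilon_1\eta^{1/(2d)}$, where $\varepsilon_1\le\min(\varepsilon_0,\frac16)$. Then $\Delta\le\eta$. Conditions (5) hold, and $|a|^2/d\ge\varepsilon/8$. Lemma 3 and (2) give
$$D_{\rm ord}\ge\sqrt\varepsilon/C-(6\varepsilon)^2 .$$
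This is at least $\sqrt\varepsilon/(2C)$ when $\varepsilon_1$ is small enough, depending only on $\gamma$. ∎

The construction does not require a special displacement.

**Corollary 6.** *Let $\delta$ be any displacement with $\bar\delta^{\,2}:=\delta^{\mathsf T}\Sigma^{-1}\delta/d\le1/32$. There is a covariance $V$ for which $\Delta\le(7\bar\delta)^{4d}$.*

*Proof.* In Proposition 5, the standardized displacement has squared length
$$\sum_i\frac{\varepsilon b_i^*}{1-\varepsilon s_i^*}.$$
This is continuous in $\varepsilon$, vanishes at zero, and is at least $\varepsilon d/8$. It therefore equals $d\bar\delta^{\,2}$ at some $\varepsilon\le8\bar\delta^{\,2}\le\frac14$. Rotate the construction so that its standardized displacement is $\Sigma^{-1/2}\delta$, and apply (9). ∎

### 4.3 One and two parameters

For $d=1$ we have $s^*=b^*=1$, which gives $V=\Sigma+\delta^2$. Adding a bias in quadrature thus hides it to the highest possible order.

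For $d=2$, direct substitution verifies
$$s^*=(2-\sqrt3,\ 1),\qquad b^*=(1,\ 2-\sqrt3).$$
Take $\varepsilon=0.2$, which corresponds to a displacement of $0.53$ standard deviations. Here
$$f(z)=\frac{2s_1^2s_2^2}{z(z-s_1)^2(z-s_2)^2},$$
so on $|y|=1$,
$$|\log R|\le\frac{s_1^2s_2^2}{4(1-s_1)^2(1-s_2)^2}<5.02\times10^{-5}.$$
Lemma 4 and Parseval's identity give $J<2.6\times10^{-9}$, and hence $\Delta<3\times10^{-5}$. At $\gamma=0.6827$, numerical evaluation of the angular integral (A2) gives $D\approx0.15$.

## 5. What a finite coverage study can see

### 5.1 The number of pseudo-experiments

**Corollary 7.** *Fix $\theta$ and $U$, and observe $n$ independent values of $q_A$. Consider testing exactness against $D\ge D_0$, with both error probabilities at most $\frac14$. There is a constant $C$, depending only on $\gamma$, such that:*

- *$n\ge(C/D_0)^{8d}$ is sufficient;*
- *$n\ge(CD_0)^{-8d}$ is necessary when $D_0\le1/C$.*

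*Proof.* Under the alternative, Theorem 1 gives $\Delta\ge\Delta_1:=(D_0/C_\gamma)^{4d}$. The empirical distribution function $\widehat F$ of a sample from $F$ satisfies $\mathbb P(\sup|\widehat F-F|>t)\le2e^{-2nt^2}$ [15]. So the Kolmogorov test succeeds once $n\ge5/\Delta_1^2$.

Conversely, Proposition 5 and Lemma 3 provide an alternative with $D\ge D_0$ and $J\le(C'D_0)^{8d}$. The total variation distance between the two laws of the sample is at most $\frac12\big((1+J)^n-1\big)^{1/2}$. The test requires this distance to be at least $\frac12$, which forces $nJ\ge\log2$. ∎

The two-parameter example above needs more than $2\times10^8$ pseudo-experiments.

### 5.2 The number of confidence levels

**Theorem 8.** *Fix $d$, $\gamma$, $\theta$ and $U$. The constants below depend only on $d$, $\gamma$ and the chosen thresholds.*

*(a) For any $2d$ distinct positive thresholds $c_j$, there are $\Delta_0>0$ and $C$ such that*
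$$\Delta\le\Delta_0\quad\Longrightarrow\quad\Delta\le C\max_j|\mathcal E(c_j)| .$$
*After adding finitely many fixed thresholds, the conclusion holds for all reconstructions.*

*(b) For any $2d-1$ distinct positive thresholds and every sufficiently small $\varepsilon>0$, there is a reconstruction with*
$$\mathcal E(c_j)=0\ \text{ for all }j,\qquad \Delta\le C\varepsilon^{2d},\qquad D\ge\sqrt\varepsilon/C .$$

The proof is in Appendix B. For one parameter, exact conditional coverage at 68% and 95% certifies the ordering locally. For three parameters, exact coverage at five levels does not.

### 5.3 Relevant subsets

Call a positive-probability subset $S$ of the sample space *relevant with bias $\eta$* if, for some $c$, the difference $\mathbb P_\theta(q_A\le c\mid S)-F_d(c)$ is at least $\eta$ for all $\theta$, or at most $-\eta$ for all $\theta$ [16, 17]. Reference [1] gives leading-order and numerical evidence for such a subset in the PPP construction. For location models we obtain a general statement.

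**Corollary 9.** *Suppose $\Sigma$, $\delta$ and $V$ do not depend on $\theta$.*

*(a) If $D_{\rm ord}>0$, some subset determined by $U$ is relevant with bias at least $D_{\rm ord}^{4d}/C$, where $C$ depends only on $d$ and $\gamma$.*

*(b) If $\Delta\le\eta$ for all $U$, no subset of the sample space is relevant with bias greater than $\eta$.*

*By Theorem 1(b), the exponent in (a) is therefore optimal.*

*Proof.* (a) The function $\mathcal E$ does not depend on $\theta$. By Theorems 1(a) and 8(a), one of finitely many thresholds satisfies $\mathbb E|\mathcal E(c_j)|\ge D_{\rm ord}^{4d}/C$. One of the sets $\{\mathcal E(c_j)>0\}$ and $\{\mathcal E(c_j)<0\}$ carries at least half of this expectation.

(b) We use the classical averaging argument of [17, 18]. Under the flat-prior posterior $\theta\sim\mathcal N(m,\Sigma)$, the probability of $\{q_A\le c\}$ is $F_d(c)+\mathcal E(c)$.

For the proper prior proportional to $e^{-|\theta|/T}$, the posterior converges to this one in total variation as $T\to\infty$. The convergence is uniform in the data, since $\big||\theta|-|m|\big|\le|\theta-m|$. A weighted average over $\theta$ of $\mathbb P_\theta(q_A\le c\mid S)$ therefore lies within $\eta+o(1)$ of $F_d(c)$. ∎

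## 6. Beyond Gaussian pivots: curved models and nonlinear representations

The PPP covariance depends on $m$ as well as on the ancillary. So does a covariance propagated through a nonlinear transformation at the observed data. In these cases $q_A=|Y|^2$ with $Y$ only approximately Gaussian.

Continue to work at fixed $\theta$ and $U$, and let $0<\lambda\le1$. Write $\phi_{a,W}$ for the density of $\mathcal N(a,W)$. Call $(Y,q_E)$ *regular with constant $K$* if there are a vector $a$ and a matrix $B$, with $\|B\|,\|B^{-1}\|\le K$ and $W=BB^{\mathsf T}$, for which the following hold.

**(R1)** The law of $Y$ is within $K\lambda^{2d+1}$, in total variation norm, of the signed density
$$\Big(1+\sum_{j=1}^{2d}\lambda^jP_j(\partial)\Big)\phi_{a,W}.$$
Each polynomial $P_j$ has degree at most $3j$, no constant term, and coefficients bounded by $K$.

**(R2)** There is a standard Gaussian vector $Z$ such that, outside an event of probability at most $K\lambda^{1/3}$,
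$$|Y-a-BZ|\le K\lambda^{1/3},\qquad \big|\sqrt{q_E}-|Z|\big|\le K\lambda^{1/3}.$$

The size of $a$ is unrestricted. Condition (R1) has the form of the usual Edgeworth expansion [19].

Appendix D shows that the conditions on $Y$ hold for smooth nondegenerate functions of a Gaussian statistic. It also verifies regularity for the PPP construction against the marginal likelihood of [1], uniformly for up to $1/(2\lambda^2)$ measurements.

**Theorem 10.** *Fix $d$, $\gamma$ and $K$. There is a constant $C$ with the following properties.*

*(a) Every regular pair satisfies*
$$\boxed{D\le C\big(\Delta^{1/(4d)}+\lambda^{1/3}\big).}$$

*(b) Suppose a regular pair has $a=0$ and $B=I$. For every $\varepsilon$ with $C\lambda^{2/3}\le\varepsilon\le1/C$, some affine change $Y'=B'Y+a'$ gives*
$$\Delta\le C\varepsilon^{2d},\qquad D\ge\sqrt\varepsilon/C .$$

The proof is in Appendix C. An affine change of $Y$ amounts to changing the central value and the covariance. Part (b) thus shows that the concealment of Section 4 is available in every regular model.

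Suppose regularity holds with one $K$ outside a set of ancillary values of probability $O(\lambda^{1/3})$. Averaging (a) and calibrating both regions as in (2) then gives
$$D_{\rm ord}\le C\big(\Delta_{\rm cond}^{1/(4d)}+\lambda^{1/3}\big).$$

Treating the non-Gaussian terms as an extra coverage error of size $\lambda$ would give only $\lambda^{1/(4d)}$. The exponent $1/3$ arises because each power of $\lambda$ carries at most three derivatives, while each power of the bias carries one.

## 7. Discussion and implications for validating a reconstruction

**Does a good $\chi^2$ histogram validate a many-parameter fit?** It provides little protection against a compensated bias. Setting $\eta=e^{-d}$ in Theorem 1(b) gives an exponentially small coverage error with an ordering discrepancy bounded away from zero. The theorem describes the worst case, and does not say that a typical error is this well hidden.

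**Does the law apply to approximate posteriors?** Suppose the true posterior at given data is Gaussian. Any Gaussian approximation then has the form (1), with $\theta$ as the random variable. Its mean and covariance may depend on the data in any way. Theorem 1 therefore gives the sharp resolving power of local highest-density coverage tests [7] in this setting.

**Is there a better coverage test?** One should also check the intervals for linear combinations of the parameters. Standardize so that $\Sigma=I$. For a unit vector $v$, the interval for $v^{\mathsf T}\theta$ is a one-parameter reconstruction with
$$w=\frac1{v^{\mathsf T}Vv},\qquad b=\frac{(v^{\mathsf T}\delta)^2}{v^{\mathsf T}Vv}.$$
Suppose all these intervals have conditional coverage error at most a small $\eta$. Proposition 2 with $d=1$ gives $\|V-I\|+|\delta|^2\le C\sqrt\eta$, and Lemma 3 gives $D\le C_{d,\gamma}\,\eta^{1/4}$. The exponent no longer deteriorates with dimension.

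**What remains open?** We do not know whether $2d$ levels suffice without the closeness assumption in Theorem 8(a), or whether the exponent $1/3$ in Theorem 10 is optimal. Theorem 10 does not resolve discrepancies below $\lambda^{1/3}$, such as the order-$\lambda$ effect computed in [1] for a fixed number of measurements. Theorem 1 has no such restriction.

## 8. Conclusions

For Gaussian reconstructions, ancillary-conditioned coverage at all levels determines the likelihood-ratio ordering. The worst-case ordering error is, up to constants, the $4d$-th root of the coverage error. The upper bound comes from the integrality of residues, and a quadrature rule attains it. The same law fixes the cost of a coverage study and the size of the unavoidable relevant subsets, and it persists in regular non-Gaussian models above the scale $\lambda^{1/3}$.

## Appendix A. From parameter errors to confidence decisions

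We prove Lemma 3. Constants depend only on $\gamma$. Put $c=c_\gamma$ and $r=\sqrt c$, and let $H_d$ be the distribution function of $|Z|$.

By Stirling's formula, the densities $H_d'$ are uniformly bounded, and the density of $|Z|-\sqrt d$ converges locally uniformly to that of $\mathcal N(0,\frac12)$. Hence, for some $t_0>0$ and all $d$,
$$d/C\le c\le Cd,\qquad |c-d|\le C\sqrt d,\qquad H_d'\le C,\qquad H_d'\ge1/C\ \text{ on }[r-t_0,r+t_0].$$
Choose $\varepsilon_0\le\frac12$ so that $2d\varepsilon_0\le c/2$ for every $d$. Then $|a|^2\le c/2$.

Write $Z=T\omega$, with $T=|Z|$ and $\omega$ independent and uniform on the sphere. Put $S=\operatorname{diag}(s_i)$, $W=I-S$ and $v_i=\sqrt{w_i}\,a_i$. Along a ray,
$$q_A=Q_\omega(T)=T^2\,\omega^{\mathsf T}W\omega+2T\,v^{\mathsf T}\omega+|a|^2 .$$
Since $Q_\omega$ is convex and $Q_\omega(0)<c$, the accepted radii form an interval $[0,T_\omega]$. The triangle inequality gives $r/5\le T_\omega\le3r$.

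Define
$$\xi(\omega)=Q_\omega(r)-c=-c\,\omega^{\mathsf T}S\omega+2r\,v^{\mathsf T}\omega+|a|^2 .$$
Using $Q_\omega(T_\omega)=c$, we obtain
$$\xi(\omega)=(r-T_\omega)\Big(r\,\omega^{\mathsf T}W\omega+\frac{c-|a|^2}{T_\omega}\Big).$$
The last factor lies between $r/2$ and $7r$. Therefore
$$\frac{|\xi(\omega)|}{7r}\le|T_\omega-r|\le\frac{2|\xi(\omega)|}{r}. \tag{A1}$$
Also
$$D=\mathbb E\,|H_d(T_\omega)-H_d(r)| . \tag{A2}$$

**Upper bound.** By (5),
$$|\mathbb E\xi|=\Big|\Big(1-\frac cd\Big)\sum_is_i+\sum_i(b_i-s_i)\Big|\le C\sqrt d\,\varepsilon,$$
$$\operatorname{Var}(\omega^{\mathsf T}S\omega)\le\frac{2\sum s_i^2}{d(d+2)}\le\frac{2\varepsilon^2}d,\qquad \mathbb E(v^{\mathsf T}\omega)^2=\frac{|v|^2}d\le3\varepsilon .$$
Thus $\mathbb E|\xi|\le C\sqrt{d\varepsilon}$. Equations (A1) and (A2) give $D\le C\sqrt\varepsilon$.

**Lower bound.** Since $\xi(\omega)-\xi(-\omega)=4r\,v^{\mathsf T}\omega$, one of the two numbers $|T_{\pm\omega}-r|$ is at least $\frac27|v^{\mathsf T}\omega|$. Hence
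$$D\ge C^{-1}\,\mathbb E\min\big(t_0,\tfrac27|v^{\mathsf T}\omega|\big).$$
The Paley–Zygmund inequality gives $|v^{\mathsf T}\omega|\ge|v|/(2\sqrt d)$ with probability at least $3/16$. Finally, $|v|\ge|a|/\sqrt2$ and $|a|/\sqrt d\le1$. ∎

## Appendix B. Finitely many confidence levels

We prove Theorem 8. By the form of $\Psi_k$, the matrix $(\Psi_k(c_j))_{j,k\le n}$ is invertible for any $n$ distinct positive thresholds.

**Part (a).** Put $\varepsilon=\max_i(|s_i|,b_i)$ and $\bar M=\max_{k\le2d}|M_k|$. By Proposition 2, $\varepsilon$ is as small as we wish when $\Delta_0$ is small. Also $\bar M=O(\varepsilon)$. From (3) and (7),
$$\sum_{k\ge1}M_ky^{k-1}=\sum_i\Big(\frac{s_i}{1-s_iy}-\frac{b_i}{(1-s_iy)^2}\Big)=\frac{p(y)}{\prod_i(1-s_iy)^2},\qquad \deg p\le2d-1 . \tag{B1}$$
The coefficients of the denominator differ from those of $1$ by $O(\varepsilon)$. Comparing the first $2d$ coefficients gives
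$$p(y)=\sum_{k\le2d}M_ky^{k-1}+O(\varepsilon\bar M)\qquad\text{on }|y|\le2 .$$
Divide by the denominator, integrate and exponentiate. On the same disc,
$$R=1+\sum_{k\le2d}\frac{M_k}{2k}y^k+O(\varepsilon\bar M).$$
The $k$-th Taylor coefficient of the remainder is $O(2^{-k}\varepsilon\bar M)$. Lemma 4 and $|\Psi_k|\le2^{k/2}$ now give, uniformly in $c$,
$$\mathcal E(c)=\sum_{k\le2d}\frac{M_k}{2k}\Psi_k(c)+O(\varepsilon\bar M).$$
For small $\varepsilon$, it follows that $\Delta\le C\bar M\le C'\max_j|\mathcal E(c_j)|$.

For the global statement, add thresholds whose nominal levels divide $[0,1]$ into intervals of length at most $\Delta_0/2$. If $\Delta>\Delta_0$, monotonicity of distribution functions shows that one of these has $|\mathcal E|\ge\Delta_0/2\ge\Delta_0\Delta/2$.

**Local coordinates.** On the slice $s_d=1$, consider the map
$$\Theta:(s_1,\dots,s_{d-1},b_1,\dots,b_d)\longmapsto(A_1,\dots,A_{2d-1}).$$
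We claim it is a local diffeomorphism at $(s^*,b^*)$. There $dA_k=dM_k/(2k)$ for $k<2d$.

A linear relation among these differentials gives a polynomial $p$ of degree at most $2d-1$, with $p(0)=0$, such that
$$p'(s_i^*)=0\quad(i\le d),\qquad p'(s_i^*)-b_i^*p''(s_i^*)=0\quad(i<d).$$
Since $b_i^*>0$, the polynomial $p'$ has $2d-1$ zeros counted with multiplicity. Hence $p=0$, which proves the claim.

**Part (b).** For $t\in\mathbb R^{2d-1}$ in a fixed bounded set, take
$$(s,b)=\varepsilon\,\Theta^{-1}\big((\varepsilon^{2d-k}t_k)_{k<2d}\big).$$
Homogeneity and Lemma 4 give, uniformly in $c$ and $t$,
$$\varepsilon^{-2d}\mathcal E(c)=\sum_{k<2d}t_k\Psi_k(c)+A_{2d}(s^*,b^*)\Psi_{2d}(c)+O(\varepsilon).$$
Evaluate this at the $2d-1$ thresholds. Without the remainder, it is an invertible affine function of $t$, with a unique zero $t^*$. The remainder is continuous in $t$. For small $\varepsilon$, Brouwer's theorem gives an exact zero in the unit ball about $t^*$.

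The same display gives $\Delta\le C\varepsilon^{2d}$. Lemma 3, applied with a fixed multiple of $\varepsilon$, gives $D\ge\sqrt\varepsilon/C$. ∎

## Appendix C. Expansions in regular models

We prove Theorem 10. Constants depend on $d$, $\gamma$ and $K$. A subscript $G$ refers to the Gaussian pair $|BZ+a|^2$ and $|Z|^2$, whose coefficients in (7) are $A_k$.

Gaussian derivatives have bounded $L^1$ norms. Spherical shells of width $O(\lambda^{1/3})$ about radius $\sqrt{c_\gamma}$ have Gaussian probability $O(\lambda^{1/3})$. Conditions (R1) and (R2) therefore give
$$|\Delta-\Delta_G|\le C\lambda,\qquad |D-D_G|\le C\lambda^{1/3}. \tag{C1}$$

**Lemma 11.** *Suppose $\max(|a|,\|W-I\|^{1/2})\le\rho\le\frac12$ and $\kappa:=\lambda/\rho^3\le1$. Then, uniformly in $c$,*
$$\mathcal E(c)=\sum_{k=1}^{2d}(A_k+\tilde A_k)\Psi_k(c)+O(\rho^{4d+1}),\qquad |\tilde A_k|\le C\kappa\rho^{2k}. \tag{C2}$$
*Each $\tilde A_k$ is a polynomial in $a$, $W$, $\lambda$ and the coefficients of the $P_j$.*

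*Proof.* Lemma 4 handles the term $\phi_{a,W}$. The remainder in (R1) is $O(\rho^{6d+3})$.

Every other term is a bounded multiple of $\lambda^j\partial^\nu\phi_{a,W}$ with $1\le|\nu|\le3j$. For such a term, $\lambda^j\le\kappa\rho^{|\nu|}$. Expand
$$t\longmapsto\partial^\nu\phi_{ta,\,I+t^2(W-I)}$$
by Taylor's formula in $L^1$, about $t=0$. Its derivative in $t$ is obtained by applying the operator $-a^{\mathsf T}\partial+t\,\partial^{\mathsf T}(W-I)\partial$.

The term of order $n$ is thus a combination of derivatives of $\phi_{0,I}$ of order $|\nu|+n$, with coefficients $O(\rho^n)$. The remainder of order $n$ is $O(\rho^n)$ in $L^1$. Altogether the correction terms equal
$$\sum_{1\le|\nu|\le4d}c_\nu\,\partial^\nu\phi_{0,I}+O(\rho^{4d+1}),\qquad |c_\nu|\le C\kappa\rho^{|\nu|}.$$

In one dimension, with $\phi$ the standard normal density,
$$\int e^{-ux^2/2}\phi^{(2k)}(x)\,dx=(2k-1)!!\,(-y)^k(1+u)^{-1/2},$$
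and the integrals of odd derivatives vanish. Take products and compare with (8). The integral of $\partial^\nu\phi_{0,I}$ over $\{|x|^2\le c\}$ is then a constant multiple of $\Psi_{|\nu|/2}(c)$ when all $\nu_i$ are even, and is zero otherwise. This proves (C2). ∎

**Part (a).** Put $\rho=\max(|a|,\|W-I\|^{1/2})$.

If $A_1,\dots,A_{2d}$ vanish, so do $M_1,\dots,M_{2d}$, and (B1) gives $R\equiv1$. The residues in (4) then force $s=0$, and after that $b\ge0$ forces $b=0$. By homogeneity and compactness,
$$\max_{k\le2d}|A_k|/\rho^{2k}\ge c_0>0\qquad(\rho>0). \tag{C3}$$

Choose small constants $\kappa_0$ and $\rho_0$. Suppose first that $\rho\le\rho_0$. Lemma 3 with $\varepsilon=2d\rho^2$, together with (C1), gives
$$D\le C(\rho+\lambda^{1/3}).$$
If $\lambda\ge\kappa_0\rho^3$, this is the desired bound. Otherwise, (C2) and (C3) give
$$\max_{k\le2d}|A_k+\tilde A_k|\ge\tfrac12c_0\,\rho^{4d}.$$
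The $\Psi_k$ are linearly independent, so $\Delta\ge\rho^{4d}/C$ when $\rho_0$ is small enough. The bound follows again.

If $\rho>\rho_0$, Proposition 2 gives $\Delta_G\ge1/C$. By (C1), either $\Delta$ or $\lambda$ is bounded below, and the assertion follows from $D\le1$.

**Part (b).** Let $t$ range over a small closed ball about $0\in\mathbb R^{2d-1}$ on which $\Theta^{-1}$ is defined. Put
$$(s,b)=\varepsilon\,\Theta^{-1}(t),\qquad a_i'=\sqrt{b_i},\qquad B'=\operatorname{diag}(\sqrt{1-s_i}).$$
The vector $Y'=B'Y+a'$ is regular with a comparable constant, and its Edgeworth polynomials are $P_j(B'\partial)$.

Apply Lemma 11 with $\rho^2=2d\varepsilon$. For $k<2d$,
$$A_k+\tilde A_k=\varepsilon^k\big(t_k+\varepsilon^{-k}\tilde A_k\big).$$
The second term in parentheses is continuous in $t$ and is $O(\lambda/\varepsilon^{3/2})$. If $\varepsilon\ge C\lambda^{2/3}$ with $C$ large, Brouwer's theorem gives a $t$ for which all $2d-1$ expressions vanish.

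Equation (C2) then gives $\Delta\le C\varepsilon^{2d}$. Lemma 3 and (C1) give $D\ge\sqrt\varepsilon/C'-C'\lambda^{1/3}$, which is at least $\sqrt\varepsilon/(2C')$ after enlarging $C$. ∎

## Appendix D. Smooth reconstructions and the PPP likelihood

**Smooth maps.** Suppose that
$$Y=\lambda^{-1}G(\lambda Z)\qquad\text{when }|\lambda Z|\le1/K_0 .$$
Assume that the derivatives of $G$ of orders $1$ to $2d+3$ are bounded by $K_0$ on this ball, and that $\|G'(0)^{-1}\|\le K_0$. We show that (R1) and the first bound in (R2) hold, with $a=G(0)/\lambda$ and $B=G'(0)$. We may assume that $\lambda$ is small.

Let $\Gamma$ be the local inverse of $B^{-1}(G-G(0))$. Apart from mass smaller than any power of $\lambda$, the vector $B^{-1}(Y-a)$ lies in $\{|x|\le\lambda^{-1/6}\}$ and has density
$$\phi_{0,I}(x)\exp\Big(-\frac{|\Gamma(\lambda x)|^2-|\lambda x|^2}{2\lambda^2}+\log\det\Gamma'(\lambda x)\Big).$$
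The exponent is bounded on this ball. Its Taylor coefficient at $\lambda^j$ has degree at most $j+2$ in $x$. The exponential therefore has coefficients of degree at most $3j$, with a remainder bounded by $\lambda^{2d+1}$ times a fixed polynomial in $|x|$.

A polynomial times $\phi_{0,I}$ is a combination of derivatives of $\phi_{0,I}$ of order at most its degree. Comparing total masses shows that the constant terms can be absorbed into the remainder. An affine change of variable gives (R1). On $|Z|\le\lambda^{-1/6}$ we also have $|Y-a-BZ|\le C\lambda|Z|^2\le C\lambda^{2/3}$.

This covers a data-centered reconstruction in any smooth representation, provided its central value and rescaled covariance are smooth and nondegenerate functions of $m$.

**The PPP construction.** In the notation of [1], scale the true mean to one. Then $m=1+\lambda Z$, the statistical and normalization fractions satisfy $\alpha+\beta=1$, and the residual statistic for $N$ measurements is $H\sim\chi^2_{N-1}$.

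Put $h=\beta\lambda^2H$. The exact reduction of the PPP quadratic form in Section 7.2 of [1] gives $q_A=\lambda^{-2}G(\lambda Z)^2$, where
$$G(v)=\frac{v-h}{\sqrt{(1+h)\,[\alpha(1+h)+\beta(1+v)^2]}},\qquad G'(0)=\frac{(1+h)^{1/2}}{(1+\alpha h)^{3/2}} .$$
The preceding assumptions hold uniformly for $h\le1$, $|v|\le\frac12$ and $\alpha\in[0,1]$. If $N\le1/(2\lambda^2)$, Chebyshev's inequality gives $\mathbb P(h>1)\le4\lambda^2$.

For the marginal likelihood, put $V_\mu=\alpha+\beta\mu^2$. Then
$$q_E=Z^2-\inf_\mu\Big[\frac{(m-\mu)^2}{\lambda^2V_\mu}+\log V_\mu\Big].$$
Let $|Z|\le\lambda^{-1/6}$, with $\lambda$ small. We bound the infimum in three steps.

- At $\mu=m$, the bracket is $O(\lambda|Z|)$.
- For $|\mu-m|\le\frac14$, it is at least $(m-\mu)^2/(C\lambda^2)-C|m-\mu|-C\lambda|Z|$, and hence at least $-C\lambda(1+|Z|)$.
- For $|\mu-m|>\frac14$ and $\lambda\le\frac14$, it is at least $1/V_\mu+\log V_\mu>0$.

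Thus $|q_E-Z^2|\le C\lambda(1+|Z|)$, which gives the second bound in (R2).
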